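# Simultaneous Coordinate Search with Gradient Signs for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth strongly convex function on $\mathbb R^d$ is to be minimized by querying one point per round and observing only the signs of the $d$ partial derivatives there. Existing guarantees for this feedback are polynomial in $d$. We show that $O(\kappa^2\log d\,\log(1/\epsilon))$ rounds suffice for relative accuracy $\epsilon$, where $\kappa$ is the condition number. For every fixed $\kappa>1$, the joint dependence on $d$ and $\epsilon$ is optimal up to a factor $\log\log d$, even among randomized algorithms. The algorithm learns how to divide a step among the coordinates by favoring those whose signs persist. It extends to separably nonsmooth objectives. With noisy sign tests it attains $O(\log T)$ regret in $O(\kappa^2\log d\,\log T)$ rounds of one-bit messages.

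## 1 Introduction

### 1.1 Optimization from Signs

In one dimension, the sign of the derivative is all that is needed to minimize a convex function. Bisection uses nothing else. Its stochastic counterpart, the random walk on a tree (RWT) [2], obtains each sign from a local statistical test. Such routines are indifferent to the scale of the gradient and to monotone distortions of the objective.

Salgia, Zhao and Vakili [1] carry RWT to $d$ dimensions through progressive coordinate minimization (PCM), which runs a one-dimensional routine along one coordinate at a time. Their analysis needs on the order of $d\kappa\log(1/\epsilon)$ successive coordinate minimizations.

### 1.2 From One Coordinate to All

To shorten this sequence, [1] assigns $m$ coordinates to $m$ cores and averages the points returned. It is stated there that this replaces $d$ by $d/m$. However, the calculation in Appendix D of [1] takes the probability that a given core receives a given coordinate to be $m/d$, whereas it is $1/d$. Indeed, for $f(x)=\|x\|^2/2$ and $m=d$, the average is $(1-1/d)x$, so about $d$ iterations are still needed. The scheme also lets each core query points of its own, while in an online problem only one point is played at a time.

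This leaves a basic question. *If all cores run their sign tests at the same point, can all coordinates move at once, in a number of rounds that is not polynomial in $d$?*

The obstacle is that signs do not show which coordinates matter. One partial derivative may carry almost the whole gradient while the others are tiny but nonzero. A step of length $\rho$ along the sign vector then moves the important coordinate by only $\rho/\sqrt d$.

### 1.3 Main Results

We answer the question affirmatively with an algorithm called Reweighted Sign Search (RSS). It needs $O(\kappa^2\log d\,\log(1/\epsilon))$ rounds (Theorem 1). The reason is that unimportant coordinates can be exposed. By strong convexity, a coordinate with a tiny derivative cannot travel far without reversing its sign, unless the objective falls substantially.

The logarithm cannot be paid just once. For every fixed $\kappa>1$, any algorithm needs order $(\log d/\log\log d)\log(1/\epsilon)$ rounds (Theorem 2).

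We then extend RSS to the composite objectives of [1] (Theorem 3) and to noisy sign tests (Theorem 4). For fixed $\kappa$, its regret is within a factor $O(\log d)$ of the best possible with full noisy gradients.

### 1.4 Related Work

Ramdas and Singh [3] optimize from noisy gradient signs by treating one coordinate at a time, as PCM does. Sign descent [4] moves all coordinates by equal amounts. Its linear rate is governed by an $\ell_\infty$ condition number [5], which lies between $d$ and $d\kappa$. Parameter-free versions [6] tune a scalar step size. Error feedback [7] improves on sign descent by using the magnitudes of the derivatives, which our feedback does not contain.

Adapting steps to the persistence of signs goes back to Kesten [8] and, coordinate by coordinate, to Rprop [9]. RSS belongs to this family. We know of no earlier method with a polylogarithmic dependence on $d$ under sign feedback. Multidimensional backtracking [10] searches for coordinate step sizes with a guarantee, but uses gradients and function values.

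Several tools are borrowed. The doubling of weights follows Littlestone [11] and Clarkson [12]. Our sweep is a relative of the Frank–Wolfe method on a box [13]. Doubling and halving a radius, with a potential that combines the objective and the squared radius, is standard for trust-region methods [14]. The lower bound chains hidden stages together as in [15]. What is specific to signs is Lemma 1 and the nested decoys that make each stage slow.

## 2 Problem Formulation

### 2.1 The Objective Function and the Feedback

Let $d\ge2$. Let $f:\mathbb R^d\to\mathbb R$ be $\alpha$-strongly convex and $\beta$-smooth in the Euclidean norm, with gradient $g$, minimizer $x^*$ and minimum $f^*$. Put $\kappa=\beta/\alpha$. We use the standard inequalities [16]

$$
f(x)-f(y)-\langle g(y),x-y\rangle\ \ge\ \max\Big\{\frac\alpha2\|x-y\|^2,\ \frac{\|g(x)-g(y)\|^2}{2\beta}\Big\},\tag{1}
$$

$$
2\alpha\,(f(x)-f^*)\le\|g(x)\|^2\le2\beta\,(f(x)-f^*).\tag{2}
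$$

In each *round*, a server announces a point $y$ and receives an answer $S\in\{-1,1\}^d$. The bit $S_i$ is *wrong* if $S_ig_i(y)<0$. The *error* of the answer is

$$
\zeta(y)=\Big(\sum_{i:\ S_i\text{ wrong}}g_i(y)^2\Big)^{1/2}.
$$

Exact signs have error zero. No function values are observed.

### 2.2 Performance Measures

Starting from $x_0$, an algorithm reaches *relative accuracy* $\epsilon$ when it outputs $x$ with $f(x)-f^*\le\epsilon(f(x_0)-f^*)$. We count the rounds needed.

In the stochastic problem, a point $y_t$ is played at each time $t$, and a round may last many time steps. Performance is then also measured by the regret $R(T)=\mathbb E\sum_{t\le T}(f(y_t)-f^*)$.

## 3 Reweighted Sign Search

### 3.1 The General Structure of RSS

Fix

$$
b=2^{-15},\qquad L=4\lceil\kappa/b\rceil,\qquad K=\lceil8\log_2d\rceil .
$$

The constants are not optimized. Below, $w\circ S$ is the entrywise product.

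> **Sweep$(x,w)$**, for a vector $w>0$ of widths.
> 1. Set $y_0=x$.
> 2. For $l=0,\dots,L-1$, obtain the answer $S$ at $y_l$ and set $y_{l+1}=y_l-(w\circ S)/L$.
> 3. Return $y_L$ and the *persistent set* $A=\{i:|y_{L,i}-x_i|\ge w_i/2\}$.
>
> **Probe$(x,\rho)$**, for a radius $\rho>0$.
> 1. Let $p$ be the uniform distribution on the coordinates.
> 2. Repeat $K$ times: run Sweep$(x,w)$ with $w_i=\rho\sqrt{p_i}$, record $p(A)$, double $p_i$ for $i\in A$, and renormalize $p$.
> 3. Return the mean $\bar x$ of the $K$ end points. Declare the probe *short* if the mean recorded value exceeds $1/4$, and *long* otherwise.
>
> **Algorithm 1 (RSS).** From $x=x_0$ and any $\rho=\rho_0>0$, repeat the following *cycle*.
> 1. Set $x'=x$.
> 2. Run Probe$(x,\rho)$. If it is short, set $x'=\bar x$, double $\rho$, and repeat this step.
> 3. After the first long probe, set $x\leftarrow(x'+\bar x)/2$ and halve $\rho$.

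The algorithm is deterministic and needs only an upper bound on $\kappa$. Each round costs $O(d)$ arithmetic operations.

### 3.2 The Roles of the Components

All sweeps in a probe start at the same point and have $\|w\|=\rho$. They differ only in how this length is divided among the coordinates.

If much of the weight is persistent, the sweep has traveled far downhill, and the radius can be increased. If little of it is, no coordinate can remain persistent for long, because its weight would exceed the total. Every coordinate must then reverse its sign often. So the gradient has changed by an amount comparable to its own norm, which also forces progress. The server thus learns that one of two kinds of progress has occurred, and which one, without observing $f$.

## 4 The Dependence on Dimension

The first theorem gives the rate of RSS. It allows a small relative error in the answers, which is used in Section 5.

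**Theorem 1.** *Suppose every answer satisfies $\zeta(y)\le b\,\kappa^{-1/2}\|g(y)\|$. For $\epsilon\le1/2$, RSS reaches relative accuracy $\epsilon$ within*

$$
O\Big(\kappa^2\log d\,\Big[\log\frac1\epsilon+\Big|\log\frac{\alpha\rho_0^2}{f(x_0)-f^*}\Big|\Big]\Big)
$$

*rounds, where the implied constant is absolute.*

The proof rests on three lemmas, one for each level of the algorithm. They hold for arbitrary answers. For a sweep or a probe from $x$ with radius $\rho$ and output $\hat x$, let $\zeta^2$ be the mean squared error of its answers. Define its *gain* by

$$
\Gamma=f(x)-f(\hat x)+2\rho\zeta+\frac{\beta\rho^2}{2L}.\tag{3}
$$

Let $M$ be the mean of $\|g(y)-g(x)\|^2$ over its queries $y$.

**Lemma 1.** *Every sweep satisfies*

$$
M\le4\beta\Gamma,\qquad \alpha\sum_{i\in A}w_i^2\le256\,\Gamma,\qquad\sum_{i\notin A}g_i(x)^2\le32\beta\Gamma+8\zeta^2 .
$$

Thus both the persistent coordinates and the remaining ones certify progress.

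**Lemma 2.** *Every probe satisfies $M\le4\beta\Gamma$. A short probe satisfies $\Gamma\ge32b\,\alpha\rho^2$. A long probe satisfies $\|g(x)\|^2\le64\beta\Gamma+16\zeta^2$.*

For the state at the start of a cycle, write $u=f(x)-f^*$ and $\Phi=u+b\alpha\rho^2$. A superscript $+$ denotes the next cycle.

**Lemma 3.** *Consider a completed cycle, and let $v=\alpha\rho^2$ at its long probe. Let $G$ and $Z$ be the sums of $\Gamma$ and of $\zeta^2$ over its last two probes, or over its only probe. Then*

$$
\|g(x)\|^2\le64\beta G+16Z,\tag{4}
$$

$$
u^+\le u-\frac G2+\frac{bv}4+\frac{4Z}{b\alpha},\tag{5}
$$

$$
\Phi^+\le\Phi-\frac38G-\frac{bv}2+\frac{4Z}{b\alpha}.\tag{6}
$$

With exact signs, (2), (4) and (6) show that a cycle reduces $\Phi$ by a factor $1-\Omega(1/\kappa)$. A cycle uses about two probes on average, and a probe takes $KL=O(\kappa\log d)$ rounds. Full proofs are in Appendix A.

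The next theorem shows that the product of the two logarithms is essentially necessary.

**Theorem 2.** *For every $\kappa>1$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $e^{-\sqrt d}\le\epsilon\le c$. Consider any randomized algorithm that starts at $x_0=0$, observes $\operatorname{sign}g(y)\in\{-1,0,1\}^d$ at arbitrary points $y$, and uses at most*

$$
c\,\frac{\log d}{\log\log d}\,\log\frac1\epsilon
$$

*rounds. There is an $f$ with condition number at most $\kappa$ on which it fails to reach relative accuracy $\epsilon$ with probability at least $0.9$.*

The hard function has about $\log(1/\epsilon)$ groups of coordinates, each of which reveals nothing until the previous one is nearly solved. Within a group, the minimizer is spread over nested random sets. A query of moderate norm essentially exposes only the next set, and a query of large norm switches the group off. The proof is in Appendix B.

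## 5 Nonsmooth Terms and Noisy Tests

### 5.1 Separably Nonsmooth Objectives

Let $f(x)=\psi(x)+\sum_i\phi_i(x_i)$, where $\psi$ is $\alpha$-strongly convex and $\beta$-smooth, and each $\phi_i:\mathbb R\to\mathbb R$ is convex. Core $i$ reports $+1$ if $y_i$ exceeds the minimizer of $f$ along coordinate $i$, and $-1$ if it is below. At equality either answer is allowed.

**Theorem 3.** *Run with $2^{32}\kappa^2$ in place of $\kappa$, RSS finds $x$ with $\|x-x^*\|\le\epsilon\|x_0-x^*\|$, for $\epsilon\le1/2$, within*

$$
O\Big(\kappa^4\log d\,\Big[\log\frac\kappa\epsilon+\Big|\log\frac{\rho_0}{\|x_0-x^*\|}\Big|\Big]\Big)
$$

*rounds.*

The answers turn out to be nearly exact gradient signs for a Moreau envelope of $f$. See Appendix C.

### 5.2 Noisy Tests

We return to smooth $f$. A round now consists of playing $y$ for $n$ time steps, after which each core reports one bit. We assume that, for some $\sigma>0$ and conditionally on the past,

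$$
\mathbb P(S_i\text{ is wrong})\le\exp\big(-n\,g_i(y)^2/2\sigma^2\big).\tag{7}
$$

The sign of the sample mean satisfies (7) under the sub-Gaussian noise of [1]. The cores may be dependent, and nothing else is assumed about their tests. In a probe of radius $\rho$, every round uses

$$
n=\Big\lceil\frac{v_*}{\alpha\rho^2}\Big\rceil,\qquad v_*=\frac{64\,d\sigma^2}{b^2\alpha}.
$$

As in PCM, precision increases progressively. Here it is driven by the radius rather than by a fixed schedule.

**Theorem 4.** *With an absolute constant $C$, and a constant $C_0$ that does not depend on $T$,*

$$
R(T)\le C\kappa^4\,\frac{d\sigma^2}{\alpha}\,\log d\,\log T+C_0 .
$$

*The expected number of rounds up to time $T$ is at most $C\kappa^2\log d\,\log T+C_0$.*

Even with full gradients in Gaussian noise, minimizing $\frac\alpha2\|x-x^*\|^2$ amounts to estimating a Gaussian mean, and the minimax regret has order $(d\sigma^2/\alpha)\log T$. For fixed $\kappa$, Theorem 4 is therefore optimal up to the factor $\log d$. The proof is in Appendix D.

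## 6 Discussions

**Parallel and Distributed Computing.** With $m\le d$ cores, a round takes $\lceil d/m\rceil$ parallel sign tests. Theorem 1 then gives a total of $O((d/m)\kappa^2\log d\,\log(1/\epsilon))$ for a well-scaled $\rho_0$. For smooth objectives this recovers the $d/m$ scaling sought in [1], at the cost of a factor $\kappa\log d$, using one-bit replies and no private queries. RSS improves on the $d\kappa$ bound for sign descent once $d$ is large compared with $\kappa\log d$.

**The Condition Number.** We have not determined the optimal exponent of $\kappa$, nor closed the $\log\log d$ gap. The exponent is at least the $1/2$ required with full gradients in high dimension. For comparison, suppose the cores return their exact coordinate minimizers $z_i$. The classical damped Jacobi step $x+(z-x)/\kappa$ is guaranteed to lower $f$ by $\|g(x)\|^2/(2\beta\kappa)$, which gives $O(\kappa^2\log(1/\epsilon))$ iterations. RSS matches this bound, up to $\log d$, with a single bit in place of each line search.

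## Appendix A: Proof of Theorem 1

We first derive the theorem from the lemmas, and then prove the lemmas. Two elementary bounds are used throughout. With $v=\alpha\rho^2$,

$$
\frac{\beta\rho^2}{2L}\le\frac{bv}8,\qquad 2\rho\zeta\le\frac{bv}8+\frac{8\zeta^2}{b\alpha}.
$$

Together with (3) and Lemma 2, they show that every short probe satisfies

$$
32bv\le\Gamma\le u+\frac{bv}4+\frac{8\zeta^2}{b\alpha}.\tag{8}
$$

By the hypothesis on the answers and the bound $M\le4\beta\Gamma$, every probe satisfies

$$
\zeta^2\le\frac{b^2}\kappa\big(2\|g(x)\|^2+8\beta\Gamma\big).\tag{9}
$$

*Cycles terminate.* By (2) and (9), $8\zeta^2/(b\alpha)\le8b(4u+8\Gamma)$. For a short probe, (8) then gives $\Gamma\le2u+bv/2$, and hence $bv\le u/15$. Since $u$ is fixed during a cycle, the radius cannot double forever.

*Cycles contract.* Sum (9) over the last two probes and apply (4):

$$
Z\le\frac{b^2}{\kappa}\,(264\beta G+64Z).
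$$

Hence $Z\le2^{10}b^2\alpha G$. It follows that $4Z/(b\alpha)\le G/8$, and that $2\alpha u\le\|g(x)\|^2\le65\beta G$. The final radius of the cycle is at least its initial radius, so (6) yields

$$
\Phi^+\le\Phi-\frac G4-\frac{bv}2\le\Big(1-\frac1{130\kappa}\Big)\Phi .
$$

Writing $u_0$ and $\Phi_0$ for the initial values, $k=\lceil130\kappa\log(\Phi_0/(\epsilon u_0))\rceil$ cycles suffice.

*Counting probes.* Suppose these cycles contain $s$ short probes. The radius after them is $2^{s-k}\rho_0$, and $b\alpha\rho^2\le\Phi\le\Phi_0$. Thus the number of probes is

$$
k+s\le2k+\log_4\frac{\Phi_0}{b\alpha\rho_0^2}.
$$

Multiplying by $KL$ proves the theorem. ∎

### Proof of Lemma 1

Let $H_l=\sum_iw_i|g_i(y_l)|$ and $\zeta_l=\zeta(y_l)$. By Cauchy–Schwarz, $\langle g(y_l),w\circ S\rangle\ge H_l-2\rho\zeta_l$. Smoothness gives

$$
f(y_{l+1})\le f(y_l)-\frac{H_l-2\rho\zeta_l}L+\frac{\beta\rho^2}{2L^2}.
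$$

The mean of $\zeta_l$ is at most $\zeta$. Summing over all steps therefore shows that the mean of $H_l$ is at most $\Gamma$. Summing from step $l$ onward shows that $f(x)-f(y_l)\le\Gamma$.

Since $|x_i-y_{l,i}|\le w_i$, we obtain

$$
\Delta_l:=f(x)-f(y_l)-\langle g(y_l),x-y_l\rangle\le\Gamma+H_l,
\qquad\text{so}\qquad
\frac1L\sum_{l<L}\Delta_l\le2\Gamma.\tag{10}
$$

The first claim follows from (1) and (10).

For $i\in A$ and each of the $L/4$ indices $3L/4\le l<L$, we have $|y_{l,i}-x_i|\ge w_i/4$. By (1), the mean of $\Delta_l$ is at least $\frac\alpha{128}\sum_{i\in A}w_i^2$. This proves the second claim.

For $i\notin A$, each of the two signs occurs in more than $L/4$ steps. So in more than $L/4$ steps we have $S_ig_i(x)\le0$. At such a step, either $S_ig_i(y_l)\ge0$, in which case $|g_i(x)|\le|g_i(x)-g_i(y_l)|$, or the bit is wrong. In both cases,

$$
g_i(x)^2\le2\big(g_i(x)-g_i(y_l)\big)^2+2g_i(y_l)^2\,\mathbf 1\{S_i\text{ wrong}\}.
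$$

Summing over $i\notin A$ and averaging over $l$ gives

$$
\frac14\sum_{i\notin A}g_i(x)^2\le2M+2\zeta^2\le8\beta\Gamma+2\zeta^2. \qquad∎
$$

### Proof of Lemma 2

By convexity of $f$ and concavity of the square root, the gain of a probe is at least the mean gain of its sweeps. Averaging the first inequality of Lemma 1 gives $M\le4\beta\Gamma$.

In each sweep, $\sum_{i\in A}w_i^2=\rho^2p(A)$. For a short probe, averaging the second inequality gives $\Gamma\ge\alpha\rho^2/1024=32b\alpha\rho^2$.

For a long probe, the normalizing factors $1+p(A)$ have product at most $e^{K/4}$. If coordinate $i$ is persistent in $K_i$ sweeps, its final weight is at least $2^{K_i}e^{-K/4}/d$. This weight is at most $1$, so

$$
K_i\le\log_2d+\frac K4\log_2e\le\frac K2 .
$$

Every coordinate therefore lies outside $A$ in at least half of the sweeps. All sweeps start at $x$, so averaging the third inequality gives $\frac12\|g(x)\|^2\le32\beta\Gamma+8\zeta^2$. ∎

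### Proof of Lemma 3

Gains are nonnegative by Lemma 2, so (4) follows from the long probe.

Let $\rho$ be the radius of that probe. By convexity and (3),

$$
u^+\le u-\frac G2+\frac{\beta\rho^2}{2L}+\rho\sqrt{2Z}.
$$

The last two terms are at most $bv/8$ and $bv/8+4Z/(b\alpha)$, respectively. This proves (5).

Let $v'$ be the value of $\alpha\rho^2$ at the start of the cycle. If there is no short probe, then $v=v'$. Otherwise the last short probe has radius $\rho/2$, and Lemma 2 gives $G\ge8bv$. In either case,

$$
\frac{bv}4\le bv'-\frac34bv+\frac G8 .
$$

Since $\Phi^+=u^++bv/4$ and $\Phi=u+bv'$, adding this to (5) proves (6). ∎

## Appendix B: Proof of Theorem 2

Put $\delta=(\kappa-1)/(\kappa+1)$. We use a constant $\Lambda\ge3$, large in terms of $\kappa$, and take $d$ large in terms of $\Lambda$. Constants in $O(\cdot)$ are absolute.

### The Hard Function

Take $J\le\sqrt d$ disjoint groups of $N=\lfloor d/J\rfloor$ coordinates. Let $\ell$ be the largest integer with $\ell^{12\ell}\le\sqrt N$, so that $\ell=\Theta(\log d/\log\log d)$. Put

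$$
Q=\ell^{12},\qquad N_k=NQ^{-k},\qquad\ell_0=\lfloor\ell/(100\Lambda^2)\rfloor .
$$

Let $h(s)=6s^5-15s^4+10s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is nondecreasing and $C^2$, and $h(s)\ge s^3$ on $[0,1]$.

Give each coordinate an independent *depth* $D_i\in\{0,\dots,\ell\}$ with $\mathbb P(D_i\ge k)=Q^{-k}$. Within a group, define vectors in $\mathbb R^N$ by

$$
a_k=N_k^{-1/2}\big(\mathbf 1\{D_i\ge k\}\big)_i,\qquad
\theta(s)=\ell^{-1/2}\sum_{k=1}^\ell h(s-k/\ell)\,a_k,\qquad\theta=\theta(2).
$$

A subscript $j$ will indicate the group.

Call a group *regular* if $|\#\{i:D_i\ge k\}-N_k|\le N_k/20$ for every $k$. Since $N_k\ge\sqrt N$, Chernoff's bound shows that all groups are regular with probability $1-o(1)$.

In a regular group, $|\|a_k\|^2-1|\le1/20$ and $0\le\langle a_k,a_{k'}\rangle\le2Q^{-|k-k'|/2}$. Hence the Gram matrix of the $a_k$ has spectrum in $[0.9,1.1]$. In particular $0.9\le\|\theta\|^2\le1.1$, and $\theta(s)$, $\theta'(s)$, $\theta''(s)$ have norm $O(1)$.

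Let $z_j$ be $\Lambda^j$ times the restriction of $x$ to group $j$. Define a cutoff and gates by

$$
\chi(z)=h(2-\|z\|/\Lambda),\qquad\gamma_j=\chi(z_j)\,h(4\langle\theta_j,z_j\rangle-2),\qquad\gamma_0=1 .
$$

Finally, set

$$
s_j=2\gamma_{j-1}\chi(z_j),\qquad P_j(x)=\Lambda^{-2j}\langle\theta_j(s_j),z_j\rangle,\qquad
f_j(x)=\frac{\|x\|^2}2-\sum_{j'\le j}P_{j'}(x),
$$

and $f=f_J$. Since $\theta(s)=0$ for $s\le1/\ell$, the function $P_j$ vanishes near any point where $s_j=0$.

**Lemma 4.** *If all groups are regular, then $f$ has condition number at most $\kappa$. Moreover, $\gamma_J=0$ at $x$ implies*

$$
f(x)-f^*\ge\frac{1-\delta}{36}\,\Lambda^{-2J}\,(f(0)-f^*).
$$

*Proof.* The first two derivatives of $\chi$ are $O(1/\Lambda)$ and $O(1/\Lambda^2)$. Those of $\gamma_{j-1}$ in $z_{j-1}$ are $O(1)$. On the support of $P_j$ we have $\|z_j\|\le2\Lambda$.

By the chain rule, the Hessian of $\langle\theta_j(s_j),z_j\rangle$ has blocks of norm $O(1/\Lambda)$ in $(z_j,z_j)$, $O(1)$ in $(z_{j-1},z_j)$, and $O(\Lambda)$ in $(z_{j-1},z_{j-1})$. Passing to $P_j$ as a function of $x$ multiplies these by $1$, $\Lambda^{-1}$ and $\Lambda^{-2}$. Each group occurs in at most two terms, so $\|\nabla^2f-I\|=O(1/\Lambda)\le\delta$. This proves the first claim.

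Consider the point with $z_j=\theta_j$ for all $j$ and all unused coordinates zero. Near it, all gates and cutoffs equal $1$, so the gradient vanishes there. This point is therefore $x^*$, and $f(0)-f^*\le\|x^*\|^2\le2$.

If $\gamma_J=0$, then $\|z_J\|\ge2\Lambda$ or $\langle\theta_J,z_J\rangle\le1/2$. Either condition gives $\|z_J-\theta_J\|\ge1/3$, and strong convexity finishes the proof. ∎

### A Game on One Group

For $2\le k\le\ell$, put $\tau_k=1/(2\ell^4\sqrt{N_{k-1}})$. For $z\in\mathbb R^N$, let $k_i(z)$ be the largest $k$ with $z_i\ge\tau_k$, or $1$ if there is none.

In each round of the *depth game*, a player names $z$ with $\|z\|\le2\Lambda$ and is told $\min\{D_i,k_i(z)\}$ for every $i$. The player *wins* if the group is regular and some query has $\langle\theta,z\rangle>1/2$.

**Lemma 5.** *A deterministic player wins within $\ell_0$ rounds with probability at most $\ell e^{-N^{1/3}}$.*

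*Proof.* The norm constraint implies, for $k\ge2$,

$$
\#\{i:k_i(z)\ge k\}\le4\Lambda^2/\tau_k^2=16\Lambda^2\ell^8N_{k-1}.\tag{11}
$$

Let $m_i$ be the largest answer received so far for coordinate $i$, initially $0$. Say that $i$ *jumps* when $m_i$ increases by at least $2$ in one round. For the analysis, reveal $D_i$ whenever $i$ jumps. Given the resulting history, the depths not yet determined are independent, and each has its original law conditioned on $D_i\ge m_i$.

Fix $k$ with $\ell_0<k\le\ell$. Let $X_k$ count the coordinates of depth at least $k$ that ever jump. At the start of any round, an undetermined coordinate has $m_i\le\ell_0-1\le k-2$. It can contribute to $X_k$ in that round only if $k_i(z)\ge m_i+2$. It then does so with probability

$$
Q^{m_i-k}\le Q^{\min\{k_i(z),k\}-2-k}.
$$

By (11), these conditional probabilities sum over all coordinates and rounds to at most

$$
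\ell_0\sum_{k'=2}^k16\Lambda^2\ell^8N_{k'-1}Q^{k'-2-k}\ \le\ \mu_k:=\frac{16\Lambda^2N_k}{\ell^2}.
$$

Successive conditioning gives $\mathbb Ee^{X_k}\le e^{(e-1)\mu_k}$. Hence $\mathbb P(X_k>3\mu_k)\le e^{-\mu_k}\le e^{-N^{1/3}}$.

Suppose the group is regular and $X_k\le3\mu_k$ for all $k>\ell_0$. If $D_i\ge k$ and some query has $k_i(z)\ge k$, then $m_i$ reaches $k$ in fewer than $k$ rounds, so $i$ jumps. Consequently, every query satisfies

$$
\langle a_k,z\rangle\le N_k^{-1/2}\big(2\Lambda\sqrt{3\mu_k}+1.05N_k\tau_k\big)\le15\Lambda^2/\ell\qquad(k>\ell_0).
$$

For the remaining $k$, use the Gram matrix bound. This gives

$$
\langle\theta,z\rangle\le2\Lambda\sqrt{1.1\,\ell_0/\ell}+15\Lambda^2/\sqrt\ell<1/2. \qquad∎
$$

### From Signs to the Game

Fix the algorithm's random seed, and count its output as one more query. Suppose there are at most $J\ell_0$ queries. Divide them into $J$ consecutive windows of $\ell_0$ rounds.

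Consider a modified run in which queries in window $j$ are answered with the gradient signs of $f_j$. We claim that, with probability $1-o(1)$, all groups are regular and

$$
\gamma_j=0\ \text{ at every query in windows }1,\dots,j,\qquad\text{for every }j.\tag{12}
$$

Under (12), $f=f_j$ near each query of window $j$. The modified run then coincides with the true run, and the output has $\gamma_J=0$.

To prove the claim, fix $j$ and condition on the depths in all other groups. Queries in earlier windows are independent of group $j$, so Lemma 5 applies to each separately.

Now consider window $j$, and write $z=z_j$ and $s=s_j$. If $\|z\|\ge2\Lambda$, then $\gamma_j=0$ and the answer does not depend on the depths in group $j$. We represent such a query by $z=0$ in the game.

Otherwise, $s$ is determined by the query and the other groups, and $\nabla_zs=c_1z$ for a known scalar $c_1=O(\Lambda^{-2})$. Put $q=\langle\theta_j'(s),z\rangle$. On group $j$, the gradient of $f_j$ equals

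$$
\Lambda^{-j}\big(\lambda z-\theta_j(s)\big),\qquad\lambda=1-c_1q.\tag{13}
$$

On group $j-1$ it is a known affine function of $q$, and elsewhere it is known. If group $j$ is regular, then $q=O(\Lambda)$, so $\lambda\in[1/2,3/2]$.

In that case, the sign of coordinate $i$ in (13) is unchanged if we keep $q$ fixed and replace $D_i$ by $\min\{D_i,k_i(z)\}$. To see this, suppose $D_i\ge k:=k_i(z)+1$, so that $z_i<\tau_k$. There are two cases.

- If $h(s-k/\ell)=0$, the entry of $\theta_j(s)$ is the same at depths $k-1$ and $D_i$.
- Otherwise $h(s-(k-1)/\ell)\ge\ell^{-3}$. At both depths the entry is then at least $\ell^{-7/2}N_{k-1}^{-1/2}\ge2\tau_k>\lambda z_i$, so both signs are negative.

It remains to account for $q$. Over all coordinates and all possible depths, the gradient entries form at most $d(\ell+1)$ known affine functions of $q$. Their zeros divide the line into at most $d^2$ points and open intervals, on each of which all their signs are constant. The true answer is thus determined by the answer in the depth game and the index of the cell containing $q$.

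Every fixed sequence of cell indices defines a deterministic player, who simulates the algorithm using those indices. If group $j$ is regular and $\gamma_j>0$ at some query of window $j$, then the player with the true sequence wins. There are at most $d^{2\ell}$ sequences. By Lemma 5, the probability that all groups are regular and (12) fails is at most

$$
J\,(J\ell_0+d^{2\ell})\,\ell\,e^{-N^{1/3}}=o(1),
$$

because $N\ge\sqrt d/2$. This proves the claim.

Finally, choose the largest $J$ with $(1-\delta)\Lambda^{-2J}/36>\epsilon$. In the stated range of $\epsilon$, we have $1\le J\le\sqrt d$, and $J$ has order $\log(1/\epsilon)$ with constants depending on $\kappa$. By Lemma 4, an algorithm using fewer than $J\ell_0$ rounds fails with probability $1-o(1)$ over its seed and the regular depths. Averaging yields a fixed $f$ as required. ∎

## Appendix C: Proof of Theorem 3

Let $\phi(x)=\sum_i\phi_i(x_i)$ and $\nu=2^{31}\beta\kappa$. Consider the Moreau envelope

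$$
\tilde f(y)=\min_z\Big\{f(z)+\frac\nu2\|z-y\|^2\Big\}.
$$

It has minimizer $x^*$, is $\nu$-smooth, and is strongly convex with modulus $\alpha\nu/(\alpha+\nu)\ge\alpha/2$. Its condition number is therefore at most $\tilde\kappa=2^{32}\kappa^2$.

Its gradient is $\nu(y-z)$, where the minimizing $z$ satisfies

$$
z=\operatorname{prox}_{\phi/\nu}\big(y-\nabla\psi(z)/\nu\big).
$$

Put $z'=\operatorname{prox}_{\phi/\nu}(y-\nabla\psi(y)/\nu)$. The proximal map is nonexpansive, so $\|z-z'\|\le(\beta/\nu)\|y-z\|$.

Because $\phi$ is separable, the sign of $y_i-z_i'$ is determined by the position of $0$ relative to the interval $\partial_i\psi(y)+\partial\phi_i(y_i)$. The same position determines the side on which the coordinate minimizer lies. Hence $S_i(y_i-z_i')\ge0$.

If $S_i$ is wrong for $\tilde f$, it follows that $|y_i-z_i|\le|z_i'-z_i|$. Thus, with respect to $\tilde f$,

$$
\zeta(y)\le\nu\|z-z'\|\le\frac\beta\nu\|\nabla\tilde f(y)\|=b\,\tilde\kappa^{-1/2}\|\nabla\tilde f(y)\|.
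$$

Apply Theorem 1 to $\tilde f$ with relative accuracy $\epsilon^2/\tilde\kappa$. Strong convexity and smoothness convert function values to distances. ∎

## Appendix D: Proof of Theorem 4

We let the algorithm run beyond time $T$. Constants in $O(\cdot)$ are absolute.

### Contraction in Expectation

By (7),

$$
\mathbb E\big[g_i(y)^4\,\mathbf 1\{S_i\text{ wrong}\}\big]\le\sup_{t\ge0}t^2e^{-nt/2\sigma^2}\le4\sigma^4/n^2 .
$$

For a probe with $v=\alpha\rho^2$, define $\xi=32\zeta^2/(b^2\alpha v)$. Minkowski's inequality and the choice of $n$ give $\mathbb E\xi^2\le1$, conditionally on the history before the probe.

If $bv\ge u$, then (8) shows that a short probe requires $\xi\ge100$. This has conditional probability at most $1/100$, while $v$ grows by a factor of only $4$ per probe. So each cycle terminates almost surely, and the sum $V$ of $v$ over its probes has finite conditional expectation.

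The final value of $v$ in a cycle is at least $3V/4$. By (2) and (4), $G\ge u/(32\kappa)-Z/(4\beta)$. Substituting in (6) gives

$$
\Phi^+\le\Phi-\frac u{128\kappa}-\frac38bV+\frac5{32}\,b\sum_{\text{probes}}v\xi .
$$

Whether a probe is run, and with which radius, is decided before its noise is drawn. Therefore $\mathbb E\sum v\xi\le\mathbb EV$. Also, $V$ is at least the initial value of $v$. Conditionally on the start of the cycle, it follows that

$$
\mathbb E\Phi^+\le\Big(1-\frac1{128\kappa}\Big)\Phi-\frac b8\,\mathbb EV .
$$

Index the cycles by $k=0,1,\dots$, and let $u_k,v_k,\Phi_k$ be their initial values. Then

$$
\mathbb E\Phi_k\le\Big(1-\frac1{128\kappa}\Big)^k\Phi_0,\qquad\sum_k\mathbb EV_k\le\frac{8\Phi_0}b.\tag{14}
$$

### The Number of Rounds

If cycle $k$ is completed by time $T$, its first probe has $n\le T$. Hence $\Phi_k\ge bv_k\ge bv_*/T$. By (14) and Markov's inequality, the number $k_T$ of cycles begun by time $T$ satisfies

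$$
\mathbb Ek_T=O\big(\kappa\log(2+T\Phi_0/v_*)\big).
$$

Let $P$ be the total number of probes in these cycles. As in Appendix A,

$$
P=2k_T+\log_4(v_{k_T}/v_0),\qquad v_{k_T}\le\sum_kV_k .
$$

By (14) and Jensen's inequality, $\mathbb EP\le2\,\mathbb Ek_T+\log_4(8\Phi_0/(bv_0))$. The number of rounds is at most $KLP$, which proves the second assertion.

### The Regret

Every point played during a probe is within distance $\rho$ of $x$. By smoothness and (2), its suboptimality is at most $2u+\kappa v$. The probe lasts at most $KL(1+v_*/v)$ time steps. Summing over the $P$ probes,

$$
R(T)\le KL\ \mathbb E\sum\Big[v_*\Big(\frac{2u}v+\kappa\Big)+2u+\kappa v\Big].\tag{15}
$$

We need to control the ratio $\omega_k=u_k/v_k$. For any probe, convexity and $\|\bar x-x\|\le\rho$ give

$$
\Gamma\le\rho\|g(x)\|+2\rho\zeta+\beta\rho^2 .
$$

For a long probe, Lemma 2 then implies $\|g(x)\|^2=O(\beta^2\rho^2+\zeta^2)$, so $u=O((\kappa^2+\xi)v)$. Combining this with (5), and using $v_{k+1}=v/4$, we obtain

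$$
\omega_{k+1}=O(\kappa^2+\xi+\xi').\tag{16}
$$

Here $\xi$ and $\xi'$ belong to the last two probes of cycle $k$, with $\xi'=0$ if there is only one.

Within cycle $k$, the sum of $u/v$ is at most $4\omega_k/3$. Whether a probe is among the $P$ probes is known when it starts, so $\mathbb E\sum\xi\le\mathbb EP$. By (16),

$$
\mathbb E\sum\Big(\frac{2u}v+\kappa\Big)=O(\omega_0+\kappa^2\,\mathbb EP).\tag{17}
$$

It remains to bound the last two terms of (15) uniformly in $T$. For $\kappa v$, this follows from (14). If cycle $k$ has $s$ short probes, its contribution to $\sum u$ is

$$
(s+1)u_k=u_k+s\,\omega_kv_k\le\Phi_k+(\omega_k^2+4^s)v_k\le\Phi_k+\omega_k^2v_k+V_k .
$$

By (16) and $\mathbb E\xi^2\le1$, we have $\mathbb E[\omega_{k+1}^2v_{k+1}]=O(\kappa^4\,\mathbb EV_k)$. All three terms are therefore summable over $k$ in expectation, by (14).

Substituting (17) in (15), with $KL=O(\kappa\log d)$ and $\mathbb EP$ at most $O(\kappa\log T)$ plus a term independent of $T$, proves the regret bound. ∎
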